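# A One-Step Proof of Admissibility for Optimistic Q-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lim and DeJong (2005) state that Q-learning with optimistic initial values and a small constant learning rate is admissible: an update is unlikely to push any Q-value more than $\epsilon$ below its optimal value. We prove this from an inequality about a single update, without expanding the Q-values into sums over past samples. The proof allows any exploration strategy, and its bound does not depend on the number of states or actions. Read literally, the printed statement is false. Failure probabilities must be allowed to accumulate over updates, as its authors indicate, and its constant presumes rewards of one sign. We prove the theorem with its original constant under these two conventions, give a valid constant for signed rewards, and show that neither convention can simply be dropped.

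## 1 Introduction

A direct reinforcement learner such as Q-learning (Watkins, 1989) keeps no model that could tell it where to explore. A common remedy is to start with large Q-values and act greedily. An overvalued action is then tried and corrected, but an undervalued one may never be tried again. The remedy therefore depends on the estimates staying nearly optimistic in spite of sampling noise.

Lim and DeJong (2005) call this property admissibility. Their main theorem (their Proposition 1) asserts it, with accuracy $\epsilon$ and failure probability $\delta$ per update, whenever the initial values are optimistic and the learning rate satisfies

$$\alpha\le \frac{2\epsilon^2(1-\gamma)^2}{V_{max}^2\ln\frac2\delta}. \tag{1}$$

Here $\gamma$ is the discount factor, $R_{max}$ bounds the magnitude of the rewards, and $V_{max}=R_{max}/(1-\gamma)$.

Our proof rests on one observation. A Q-update is a weighted arithmetic mean, so after exponentiation it is a weighted geometric mean. At the right scale, the expected new exponential is at most a geometric mean of the old one and $\delta/2$. Markov's inequality then gives the theorem.

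Two points in the statement need care. First, $\delta$ must be a risk incurred at each update, so that $T$ updates incur risk $T\delta$. This is how we read Lim and DeJong's remark, after their proof, that the error probability grows with the number of updates. A bound of $\delta$ at arbitrarily late times is false. Second, their use of Hoeffding's inequality treats $V_{max}$ as the length of the range of returns. This is correct for rewards of one sign, but in general the length can be $2V_{max}$. Section 3 contains the whole proof, and Section 4 gives a counterexample for each of these points.

## 2 Previous Work

Koenig and Simmons (1996) used admissible Q-values to analyze deterministic domains, where optimism is preserved exactly. In stochastic domains, a run of bad samples can make a greedy learner abandon the best action, the "sticking" of Kaelbling (1990). Even-Dar and Mansour (2001) counter this with sufficiently large initial values. Strehl, Li and Littman (2009) and Jin et al. (2018) preserve optimism by adding bonuses, which changes the algorithm.

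Lim and DeJong (2005) treat the unmodified update. They expand a Q-value as a weighted sum over its past updates, separate the noise from the inherited error, apply Hoeffding's inequality, and finish by strong induction on time. Their induction does not track the probability that its hypothesis has already failed.

The closest complete argument we know is the lower comparison of Peng (2026, Section 4), which is part of a sharp two-sided analysis. It also expands the recursion. It then forms a martingale along the visit times of each pair, applies a concentration inequality, takes a union bound over pairs and visit counts, and inducts on the resulting event. Chandak (2026) gives an elementary treatment of general contractive iterations, using an averaged noise sequence, auxiliary iterates, the Azuma–Hoeffding inequality, and a decomposition by the first failure.

We also stop at the first failure. However, we need no expansion, auxiliary iteration, or concentration inequality for sums. We also avoid the union bound over pairs, and with it a factor of $|S||A|$ in the failure probability.

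The underlying technique is classical. Bounding a hitting time through the one-step drift of an exponential is the method of Hajek (1982), and sums of exponentials are standard potentials in load balancing (e.g. Peres, Talwar and Wieder, 2010). Chen, Maguluri and Zubeldia (2025) apply exponential supermartingales to contractive iterations after smoothing the norm. Our contribution is a potential for which the drift calculation for admissibility takes only a few lines.

## 3 Admissibility of Q-Learning

Consider a Markov decision problem (MDP) with finite state and action sets $S$ and $A$, and discount factor $0\le\gamma<1$. We write $x=(s,a)$ for a state-action pair, $Q^*$ for the optimal Q-values, and $Q^t$ for the estimates after $t$ updates. Let $V^*(s)=\max_aQ^*(s,a)$ and $V^t(s)=\max_aQ^t(s,a)$. The initial table $Q^0$ is fixed; if it is random, we condition on it.

At time $t=0,1,\dots$ a pair $x_t$ is chosen by any rule based on the past, possibly randomized. The MDP returns a reward $r_t$ and a next state $s'_t$. Only the entry for $x_t$ changes:

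$$Q^{t+1}(x_t)=(1-\alpha)Q^t(x_t)+\alpha\big(r_t+\gamma V^t(s'_t)\big),\qquad 0<\alpha\le1 .$$

Suppose the rewards lie in an interval of length $(1-\gamma)W$, where $W>0$. We may take $W=V_{max}$ for rewards of one sign, and $W=2V_{max}$ in all cases. Let $E_t$ denote expectation given the history up to and including the choice of $x_t$. The variable

$$\hat Q_t=r_t+\gamma V^*(s'_t)$$

lies in an interval of length $W$, and $E_t\hat Q_t=Q^*(x_t)$ by the Bellman equation.

Fix $\epsilon>0$ and $0<\delta<1$. A *violation* occurs at time $t$ if $Q^t(x)<Q^*(x)-\epsilon$ for some $x$. Let $\tau$ be the time of the first violation, with $\tau=\infty$ if there is none.

**Definition 1.** *Q-learning is admissible if $\Pr(\tau\le T)\le T\delta$ for every $T$. That is, with probability at least $1-T\delta$,*

$$Q^t(s,a)\ge Q^*(s,a)-\epsilon\qquad \forall t\le T,\ \forall s\in S,\ \forall a\in A .$$

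We use Hoeffding's lemma (Hoeffding, 1963): if a random variable $X$ lies in an interval of length $W$, then $E\,e^{\theta(EX-X)}\le e^{\theta^2W^2/8}$ for every real $\theta$.

Put $\beta=(1-\gamma)\epsilon$ and $\eta=\delta/2$, and define $\lambda>0$ by $e^{-\lambda\beta/2}=\eta$. Condition (1), with $W$ in place of $V_{max}$, reads

$$\alpha\le \frac{2\epsilon^2(1-\gamma)^2}{W^2\ln\frac2\delta},\qquad\text{or equivalently}\qquad \frac{\lambda\alpha W^2}{8}\le\frac\beta2 . \tag{2}$$

Define

$$Z_t(x)=e^{\lambda\,(Q^*(x)-\epsilon-Q^t(x))},$$

so that a violation means $Z_t(x)>1$ for some $x$.

**Lemma 1.** *If (2) holds, then on the event $t<\tau$,*

$$E_t\,Z_{t+1}(x_t)\le Z_t(x_t)^{1-\alpha}\,\eta^{\alpha}.$$

*Proof.* Since $t<\tau$, we have $V^t\ge V^*-\epsilon$, and so $r_t+\gamma V^t(s'_t)\ge\hat Q_t-\gamma\epsilon$. Substituting this in the update gives

$$Z_{t+1}(x_t)\le Z_t(x_t)^{1-\alpha}\;e^{\lambda\alpha\,(Q^*(x_t)-\hat Q_t-\beta)} .$$

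By Hoeffding's lemma and (2), the last factor has conditional mean at most

$$e^{\lambda\alpha(\lambda\alpha W^2/8-\beta)}\le e^{-\lambda\alpha\beta/2}=\eta^\alpha.\qquad\square$$

**Proposition 1.** *If $Q^0(x)\ge Q^*(x)$ for all $x$ and the learning rate satisfies (2), then Q-learning is admissible under every exploration strategy.*

*Proof.* Write $z^+=\max(z,0)$ and let

$$\Phi_t=\sum_x\big(Z_t(x)-\eta\big)^+ .$$

Optimism gives $Z_0\le e^{-\lambda\epsilon}\le\eta$, so $\Phi_0=0$. The update at time $t$ changes only the term for $x_t$. On the event $t<\tau$, Lemma 1 gives

$$E_t\big(Z_{t+1}(x_t)-\eta\big)^+\le E_tZ_{t+1}(x_t)\le\max\big(Z_t(x_t),\eta\big)=\big(Z_t(x_t)-\eta\big)^++\eta .$$

Each such update thus adds at most $\eta$ to $\Phi$ in expectation, and $E\,\Phi_{\min(T,\tau)}\le T\eta$. If $\tau\le T$, then $\Phi_{\min(T,\tau)}>1-\eta>\frac12$. By Markov's inequality, $\Pr(\tau\le T)\le2T\eta=T\delta$. $\square$

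This completes the proof of the theorem. Since $\lambda$ does not depend on $\alpha$, the same proof allows a different rate $\alpha_t$ at each step. The rate may be chosen from the history before $(r_t,s'_t)$ is seen, provided it satisfies (2).

The risk can also be charged to an individual update, as in the inductive step of Lim and DeJong. That form of the theorem follows from the same lemma.

**Corollary 1.** *Under the hypotheses of Proposition 1, with a constant rate, for every pair $x$ and every $k\ge1$, the $k^{th}$ update of $x$ causes the first violation with probability at most $\delta/2$.*

*Proof.* Let $t_k$ be the time of that update, or $\infty$ if it never occurs. Let $Y_k=Z_{t_k+1}(x)$ if $t_k<\tau$ and $Y_k=0$ otherwise, and put $Y_0=Z_0(x)\le\eta$. If $t_k<\tau$, then $Z_{t_k}(x)=Y_{k-1}$. Apply Lemma 1 on each event $\{t_k=t<\tau\}$, use $z^{1-\alpha}\eta^\alpha\le(1-\alpha)z+\alpha\eta$, and sum over $t$. This gives $EY_k\le(1-\alpha)EY_{k-1}+\alpha\eta$, so $EY_k\le\eta$ for all $k$. The event in question implies $Y_k>1$, and Markov's inequality applies. $\square$

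## 4 Examples

Two small tasks show why the printed statement needs the conventions of Section 1.

**Task A: the risk must accumulate.** This is an instance of sticking. There is one state, $\gamma=\frac12$ and $\epsilon=\frac15$. Action 1 pays 0 or 1 with equal probability, and action 2 always pays $\frac14$. Thus $Q^*(1)=1$ and $Q^*(2)=\frac34$. Start both estimates at 2 and act greedily, with any constant rate $0<\alpha\le1$. The estimates stay in $[0,2]$, and $Q^t(2)\ge\frac12$ at all times.

Each zero reward from action 1 multiplies its estimate by $1-\alpha/2$. Choose $n$ with $2(1-\alpha/2)^n<\frac12$. Once action 1 has paid zero on $n$ successive plays, it is never greedy again. An infinite sequence of fair coin tosses almost surely contains such a run, so action 1 is almost surely played only finitely often.

After its last play, $Q^t(1)\le Q^t(2)$, and $Q^t(2)-\frac12$ shrinks by the factor $1-\alpha/2$ at every step. Both estimates eventually stay below $\frac34-\epsilon$. Hence, for either action $a$,

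$$\Pr\big(Q^t(a)\ge Q^*(a)-\epsilon\big)\to0\qquad\text{as }t\to\infty .$$

No constant rate gives confidence $1-\delta$ at every time, even for a single pair.

**Task B: the range of the rewards matters.** There is one state and one action, $\gamma=0$, and the reward is $\pm1$ with equal probability. Thus $V_{max}=1$ and $W=2$. Start at $Q^0=Q^*=0$. For $T$ a multiple of 4, take

$$\alpha=1/T,\qquad \epsilon=0.3,\qquad \delta=2e^{-0.18T},$$

so that (1) holds with equality. Let $B$ be the event that exactly $3T/4$ of the first $T$ rewards equal $-1$. By Stirling's formula, for large $T$,

$$\Pr(B)=\binom{T}{T/4}2^{-T}=\Big(\frac{16}{27}\Big)^{T/4+o(T)}\ge e^{-0.14T}.$$

Given $B$, each of these rewards has mean $-\frac12$, so

$$E(-Q^T\mid B)=\tfrac12\big(1-(1-1/T)^T\big)\ge\tfrac12(1-1/e)>0.31 .$$

Since $-Q^T\le1$, it follows that $\Pr(-Q^T>0.3\mid B)>0.01$. Therefore $\Pr(\tau\le T)\ge0.01\,e^{-0.14T}$, which exceeds $T\delta$ for large $T$. In particular, some single update causes the first violation with probability greater than $\delta$. So $W$ cannot in general be replaced by $V_{max}$ when the rewards have both signs.

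### 4.1 Larger Learning Rates

For discount factors near 1, much of the literal statement can still be recovered, because the same proof tolerates a rate larger by the factor $1/(1-\gamma)$. Rates of this order appear in Peng (2026). The function $u$ below plays the role of the quadratic variance certificate in that paper.

**Proposition 2.** *Proposition 1 remains true for every constant rate $0<\alpha\le1$ with*

$$\alpha\le\frac{2\epsilon^2(1-\gamma)}{W^2\ln\frac2\delta}.$$

*Proof.* Adding $c$ to all rewards and $c/(1-\gamma)$ to all Q-values preserves the errors, so assume the rewards lie in $[0,(1-\gamma)W]$. Keep $\beta,\eta,\lambda$ as before and put $\theta=\lambda\alpha$. The hypothesis says $\theta W^2/8\le\epsilon/2$. Define $u$ on $[0,W]$ by

$$e^{-\theta u(q)}=1-\frac qW+\frac qW\,e^{-\theta W}.$$

Then $u$ is increasing and convex. The right side is $Ee^{-\theta X}$ for the variable $X\in\{0,W\}$ with mean $q$. Hoeffding's lemma and Jensen's inequality therefore give $q-\epsilon/2\le u(q)\le q$.

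In the definitions of $\tau$ and $Z_t$, replace the threshold $Q^*-\epsilon$ by $u(Q^*)-\epsilon/2$. The new threshold is no lower, so $\tau$ can only decrease. Also $Z_0\le e^{-\lambda\epsilon/2}\le\eta$. For $t<\tau$, the properties of $u$ give

$$r_t+\gamma V^t(s'_t)\ \ge\ (1-\gamma)\,u\Big(\frac{r_t}{1-\gamma}\Big)+\gamma\,u\big(V^*(s'_t)\big)-\frac{\gamma\epsilon}2\ \ge\ u(\hat Q_t)-\frac{\gamma\epsilon}2 .$$

Consequently,

$$Z_{t+1}(x_t)\le Z_t(x_t)^{1-\alpha}\,\eta^\alpha\,e^{\theta u(Q^*(x_t))-\theta u(\hat Q_t)} .$$

The last factor has conditional mean 1, because $e^{-\theta u}$ is affine. So the conclusion of Lemma 1 holds, and the proof of Proposition 1 applies. $\square$

This has two consequences for the printed rate (1). If $\gamma\ge\frac34$, taking $W=2V_{max}$ shows that (1) gives admissibility for signed rewards too. For rewards of one sign and any $\gamma$, we may apply Proposition 2 with $2(\delta/2)^{1/(1-\gamma)}$ in place of $\delta$. Under (1), the total probability of a violation in the first $T$ updates is then at most $\delta$ for all $T\le(2/\delta)^{\gamma/(1-\gamma)}$.

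## 5 Conclusion

The admissibility of optimistic Q-learning follows from Hoeffding's lemma applied to one update and Markov's inequality applied to one potential. The argument keeps the learning rate of Lim and DeJong, with $V_{max}$ read as the length of the range of returns, and it also covers rates that depend on the history. Task A shows that with a constant rate the guarantee cannot last forever. A convergence analysis based on admissibility should therefore fix a number of updates $T$ and use $\delta/T$ in place of $\delta$, which costs only a logarithmic factor in the rate.

## References

- Chandak, S. (2026): Concentration and Mean-Square Bounds for Contractive Stochastic Approximation: A Unified Elementary Approach. arXiv:2607.17595.
- Chen, Z., Maguluri, S.T., Zubeldia, M. (2025): Concentration of Contractive Stochastic Approximation: Additive and Multiplicative Noise. *Annals of Applied Probability*, 35.
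- Even-Dar, E., Mansour, Y. (2001): Convergence of Optimistic and Incremental Q-Learning. *Advances in Neural Information Processing Systems 14*.
- Hajek, B. (1982): Hitting-Time and Occupation-Time Bounds Implied by Drift Analysis with Applications. *Advances in Applied Probability*, 14, pp. 502–525.
- Hoeffding, W. (1963): Probability Inequalities for Sums of Bounded Random Variables. *Journal of the American Statistical Association*, 58, pp. 13–30.
- Jin, C., Allen-Zhu, Z., Bubeck, S., Jordan, M.I. (2018): Is Q-Learning Provably Efficient? *Advances in Neural Information Processing Systems 31*.
- Kaelbling, L. (1990): *Learning in Embedded Systems*. PhD thesis, Stanford University.
- Koenig, S., Simmons, R.G. (1996): The Effect of Representation and Knowledge on Goal-Directed Exploration with Reinforcement Learning Algorithms. *Machine Learning*, 22, pp. 227–250.
- Lim, S.H., DeJong, G. (2005): Towards Finite-Sample Convergence of Direct Reinforcement Learning. *Proc. European Conference on Machine Learning*, pp. 230–241.
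- Peng, Y. (2026): Hitting-Time Bounds for Asynchronous Q-Learning. arXiv:2610.13901.
- Peres, Y., Talwar, K., Wieder, U. (2010): The $(1+\beta)$-Choice Process and Weighted Balls-into-Bins. *Proc. 21st ACM-SIAM Symposium on Discrete Algorithms*.
- Strehl, A.L., Li, L., Littman, M.L. (2009): Reinforcement Learning in Finite MDPs: PAC Analysis. *Journal of Machine Learning Research*, 10, pp. 2413–2444.
- Watkins, C.J.C.H. (1989): *Learning from Delayed Rewards*. PhD thesis, University of Cambridge.
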